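\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Sing}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\cof}{\operatorname{cof}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{Integrands that relax to the Jacobian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pedregal proved that an integrand on $N\times N$ matrices has quasiconvexification $|\det|$ if it lies above $|\det|$ and touches it wherever a prescribed row is parallel to the corresponding row of cofactors. We give an explicit condition that is both necessary and sufficient. It covers all real-valued integrands when $N=2$, those that are even in each row when $N\le4$, and, in every dimension, the possibly infinite integrands that are even in each row and each column. Both bounds on the dimension are optimal. As a consequence, in every dimension and without symmetry, contact along an arbitrarily sparse discrete subset of Pedregal's set is enough.
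\end{abstract}

\maketitle

\section{Introduction}
Relaxation replaces the integrand of a vector variational problem
$$
\int_\Omega\phi(\nabla u(x))\,dx
$$
by its quasiconvexification $Q\phi$, a function that can seldom be computed (\cite{Dac}). Pedregal \cite{Ped} suggested turning the question around:
\begin{quote}
Fix a quasiconvex function $\phi_0$. Which integrands relax to it?
\end{quote}
His main result, \cite[Theorem 1.2]{Ped}, concerns $\phi_0=|\det|$ on the space $\M=\M^{N\times N}$, $N\ge2$. Let $Z_j$ be the set of matrices $F$ such that the $j$-th row of $\cof F$ is a multiple of the $j$-th row $F^{(j)}$ of $F$ (columns may be used instead). He shows that
$$
\phi=|\det|\hbox{ on }Z_j,\quad \phi\ge|\det|\hbox{ off }Z_j\quad\Longrightarrow\quad Q\phi=|\det|.
$$
Our aim is to find all the integrands with this relaxation.

An \emph{integrand} will be any Borel function $\phi:\M\to\R\cup\{+\infty\}$. No continuity or growth is required. Write $P\phi$ for the supremum of its quasiaffine minorants and $R\phi$ for its rank-one convex envelope, so that $P\phi\le Q\phi\le R\phi\le\phi$ (Appendix \ref{facts}). The \emph{lower minors} are the minors of order $1,\dots,N-1$, and $\cL$ is their linear span. Quasiaffine minorants give three necessary conditions for $Q\phi=|\det|$.

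\begin{proposition}\label{poly}
An integrand satisfies $P\phi=|\det|$ if and only if
\begin{enumerate}
\item[(a)] $\phi\ge|\det|$ and $\inf\phi=0$;
\item[(b)] $\displaystyle\liminf_{\det F\to+\infty}\frac{\phi(F)}{|\det F|}=\liminf_{\det F\to-\infty}\frac{\phi(F)}{|\det F|}=1$;
\item[(c)] $\displaystyle\sup_{F\in\M}\frac{L(F)}{1+\phi(F)}=+\infty$ for every $L\in\cL\setminus\{0\}$.
\end{enumerate}
\end{proposition}

The real issue is whether these conditions are sufficient. We say that $\phi$ is \emph{even in each row} if it is unchanged when any one row is multiplied by $-1$, and likewise for columns.

\begin{theorem}\label{main}
Let the integrand $\phi$ belong to one of the following classes:
\begin{enumerate}
\item[(I)] $N=2$, and $\phi$ is real-valued;
\item[(II)] $N\le4$, and $\phi$ is real-valued and even in each row (or in each column);
\item[(III)] $N$ is arbitrary, and $\phi$ is even in each row and in each column.
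\end{enumerate}
Then
$$
Q\phi=|\det|\iff R\phi=|\det|\iff\hbox{\rm (a), (b) and (c) hold}.
$$
In class {\rm(III)} it suffices to test {\rm(c)} on the individual lower minors.
\end{theorem}

In the plane this is a complete solution of the inverse problem for the Jacobian among real-valued integrands. Neither restriction on the dimension can be weakened.

\begin{theorem}\label{sharp}
For every $N\ge3$ there is a continuous quasiconvex function $\phi\ne|\det|$ that satisfies {\rm(a), (b)} and {\rm(c)}. For $N\ge5$ it can be taken even in each row.
\end{theorem}

Class (III) also gives information on integrands with no symmetry, by comparison.

\begin{corollary}\label{discrete}
Let $N\ge2$ and $1<t_n\to\infty$. Let $Z$ consist of the matrices with exactly one non-zero entry in each row and column such that, for some $n$ and some $1\le k\le N$, $k$ of these entries have modulus $t_n$ and the others have modulus $t_n^{-N}$. Every integrand with $\phi=|\det|$ on $Z$ and $\phi\ge|\det|$ off $Z$ satisfies $Q\phi=R\phi=|\det|$.
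\end{corollary}

The set $Z$ is closed and discrete, and it lies in every $Z_j$, whose invertible part has dimension $N^2-N+1$. So the corollary contains Pedregal's theorem. We will also see that the coincidence set $\{\phi=Q\phi\}$, on which the method of \cite{Ped} rests, may be empty.

Section \ref{basic} reduces Theorem \ref{main} to a statement about singular matrices and settles class (III). Class (I), the most delicate one, is treated in Section \ref{planar}, and class (II) in Section \ref{four}. Corollary \ref{discrete} and Theorem \ref{sharp} are proved among the examples of Section \ref{examples}. Section \ref{extensions} deals with other convex functions of the determinant and with rectangular matrices. Two appendices contain an auxiliary lemma and standard facts. We do not characterize the solutions outside the three classes. In particular, we do not know whether invariance under $F\mapsto OF$, $O\in O(N)$, is enough when $N\ge5$.

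The closest earlier work is \cite{Ped}, and we know of no explicit characterization since. Theorem 4.1 there is an equivalence of another kind, phrased through quasiconvex hulls of coincidence sets that remain to be computed. Relaxation to a function of the determinant is known for elastic crystals (\cite{CK}, \cite{Fon}), where it is forced by an infinite group of lattice symmetries; our groups are finite or trivial. Lemma \ref{mono} is a rigidity statement close in spirit to Guerra's extremality of truncated minors \cite{Gue}. In the plane we use cycles modelled on Tartar's square \cite{Tar}, and we locate them through signs of determinants, an idea due to Sz\'ekelyhidi \cite{Sze}. The gain of convexity in Lemma \ref{sandwich} is inspired by Kirchheim and Kristensen \cite{KK}, and convexity on cones of simple multivectors goes back to \cite{BES}. The counterexamples are built on quadratic forms of Choi and Lam \cite{CL} and of Zoltek \cite{Zol}.

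\section{A basic principle}\label{basic}
Let $\Sing$ be the set of singular matrices. For index sets with $|I|=|J|$, let $M_{IJ}$ be the corresponding minor, and let $\M_{IJ}$ be the \emph{block} of matrices whose entries vanish outside $I\times J$. The matrix units are denoted by $E_{ij}$. Observe that
\begin{equation}\label{bounded}
L\in\cL,\quad \sup_{\Sing}L<\infty\quad\Longrightarrow\quad L=0.
\end{equation}
Indeed, if $M_{IJ}$ has least order among the minors that occur in $L$, then $L$ is a non-zero multiple of $M_{IJ}$ on $\M_{IJ}\subset\Sing$.

\begin{proof}[Proof of Proposition \ref{poly}]
Let $P\phi=|\det|$. Then $\phi\ge|\det|$, and every quasiaffine minorant of $\phi$ lies below $|\det|$. Constant minorants give (a). If (b) failed, $(1+\varepsilon)(\pm\det F-T)$ would be a minorant for one of the signs and some $\varepsilon,T>0$. If $L\le C(1+\phi)$ with $C>0$, then $L/C-1\le|\det|$, and $L=0$ by \eqref{bounded}.

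Conversely, assume (a)--(c), and let $L+\alpha\det+\gamma\le\phi$ with $L\in\cL$. Then $L\le(1+|\alpha|)\phi+|\gamma|$, so $L=0$. Now (b) gives $|\alpha|\le1$, and (a) gives $\gamma\le0$. Since $\pm\det$ are minorants, $P\phi=|\det|$.
\end{proof}

Our principle is that a bound on $\Sing$ forces a rank-one convex function to depend only on the determinant, and that such a bound can be obtained one rank at a time.

\begin{lemma}\label{mono}
Let $k\ge1$, and let $f:\M^{k\times k}\to\R\cup\{+\infty\}$ be rank-one convex, with $f\le c<\infty$ on singular matrices. If $\det B=\theta\det A\ne0$ and $0<\theta<1$, then
$$
f(B)-c\le\theta\,(f(A)-c).
$$
If $f$ is real-valued, it is a convex function of the determinant.
\end{lemma}

\begin{proof}
We may take $c=0$. If $T=\id+a\otimes b$ and $\theta=\det T=1+a\cdot b\in(0,1)$, then
$$
AT=\theta A+(1-\theta)A\Big(\id+\frac{a\otimes b}{1-\theta}\Big),
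$$
and the last matrix is singular. Hence $f(AT)\le f(A)\det T$. This inequality extends to the semigroup $\Sigma$ generated by such matrices $T$. We show that $\Sigma$ contains every $T$ with $0<\det T<1$.

Let $U$ be the open set of matrices whose leading principal minors satisfy $1>m_1>\dots>m_k>0$. For $T\in U$, let $T_i$ have the first $i$ rows of $T$ and the last $k-i$ rows of $\id$. Then $\det T_i=m_i$, and each $T_{i-1}^{-1}T_i$ is a generator. Thus $U\subset\Sigma$. The closure $\overline\Sigma$ is a semigroup that contains the elementary shears and the matrices $\diag(\theta,1,\dots,1)$, hence all matrices with determinant in $(0,1)$. Given such a matrix $T$, choose $s\in(0,1)$ with $s^k>\det T$. Then $T/s\in\overline\Sigma$ and $s\id\in U$. For $S\in\Sigma$ close to $T/s$ we get $S^{-1}T\in U$, and so $T\in\Sigma$.

A real-valued $f$ is continuous. If $\det A=\det B\ne0$, let $s\uparrow1$ in $f(sB)\le s^kf(A)$, and exchange $A$ and $B$, to get $f(A)=f(B)$. By continuity $f=g(\det)$, where $g(t)=f(\diag(t,1,\dots,1))$ is convex.
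\end{proof}

\begin{lemma}\label{blocks}
If $f$ is rank-one convex and $f\le c$ on all blocks $\M_{IJ}$ with $|I|=|J|=k$, then $f\le c$ on all matrices of rank at most $k$.
\end{lemma}

\begin{proof}
The expression $f(\sum_{i=1}^k u_i\otimes v_i)$ is convex in each of its $2k$ vector arguments. It is at most $c$ when all of them are multiples of coordinate vectors, and every vector is a convex combination of such multiples.
\end{proof}

\begin{lemma}\label{induction}
Let $f:\M\to[0,+\infty]$ be rank-one convex, with $f(0)<\infty$. Suppose that, for each lower minor, $M_{IJ}/(1+f)$ is unbounded above and below on $\M_{IJ}$. Then $f\le f(0)$ on $\Sing$.
\end{lemma}

\begin{proof}
Let $1\le k<N$, and assume the bound for ranks less than $k$. Take $B\in\M_{IJ}$ with $|I|=k$ and $M_{IJ}(B)\ne0$. Choose $A_n\in\M_{IJ}$ so that $M_{IJ}(A_n)/(1+f(A_n))$ tends to infinity with the sign of $M_{IJ}(B)$. Lemma \ref{mono}, applied in the block, gives
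$$
f(B)-f(0)\le\frac{M_{IJ}(B)}{M_{IJ}(A_n)}\,f(A_n)\to0.
$$
Lemma \ref{blocks} completes the inductive step.
\end{proof}

Everything hinges on the next statement.

\begin{proposition}\label{key}
Let $f\ge|\det|$ be a rank-one convex function that belongs to one of the classes {\rm(I)--(III)} and satisfies {\rm(c)}. Then $f\le f(0)<\infty$ on $\Sing$.
\end{proposition}

\begin{proof}[Proof for class {\rm(III)}]
A rank-one convex function that is even in a row or column does not increase when that row or column is replaced by zero. Hence $f(0)=\min f$, which is finite by (c). Moreover, projection onto $\M_{IJ}$ preserves $M_{IJ}$ and does not increase $f$. So (c) for $L=M_{IJ}$, together with a change of sign in one row, gives the hypothesis of Lemma \ref{induction}.
\end{proof}

The other two classes are treated in the next two sections. We first draw the conclusion.

\begin{proof}[Proof of Theorem \ref{main}]
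If $Q\phi$ or $R\phi$ equals $|\det|$, then $\phi\ge|\det|$ and so $P\phi=|\det|$. Proposition \ref{poly} gives (a)--(c).

Conversely, assume (a)--(c), and put $f=R\phi$. Since $|\det|\le Q\phi\le f\le\phi$, it suffices to show that $f\le|\det|$. The function $f$ is in the same class as $\phi$ and satisfies (a)--(c), so $f\le f(0)$ on $\Sing$ by Proposition \ref{key}. In classes (II) and (III), $f(0)=\min f=0$. In class (I), Lemma \ref{mono} gives $f=g(\det)$ with $g$ continuous, $g(t)\ge|t|$ and $\inf g=0$, so again $f(0)=0$.

Finally, let $B$ be invertible. Choose $A_n$ realizing the lower limit in (b), with determinants of the sign of $\det B$. By Lemma \ref{mono},
$$
f(B)\le|\det B|\,\frac{\phi(A_n)}{|\det A_n|}\to|\det B|.
$$
This completes the proof.
\end{proof}

For classes (I) and (II) we need a homogeneous substitute for $f$. Let $\cC$ be either the cone of singular $2\times2$ matrices $a\otimes b$, or the cone of simple $k$-vectors $v_1\wedge\dots\wedge v_k$ of $\R^N$. Recall that two elements of $\cC$ whose sum is in $\cC$ can be written so that they differ in a single factor. A \emph{gauge} is a continuous function $\beta:\cC\to[0,\infty)$, positively homogeneous of degree one, such that
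$$
\beta(X+Y)\le\beta(X)+\beta(Y)\quad\hbox{whenever }X,\ Y,\ X+Y\in\cC.
$$

\begin{lemma}\label{gauge}
Let $g:\cC\to[0,\infty)$ be convex in each factor and not constant. Then there is a gauge $\beta\not\equiv0$ with $\beta\le1+g$. It is even if $g$ is even.
\end{lemma}

\begin{proof}
Put $\beta(X)=\inf\{t>0: g(X/t)\le g(0)+1\}$. In each factor this is the Minkowski functional of a convex neighbourhood of the origin, so it is finite and sublinear. Being separately convex, it is jointly continuous in the factors. It is then continuous on $\cC$, because bounded sequences in $\cC$ have bounded factorizations. By convexity, $t=1+g(X)$ is admissible in the infimum. If $\beta\equiv0$, then $g$ is bounded, hence constant, on each line of $\cC$ through the origin.
\end{proof}

\section{The planar case}\label{planar}
In this section $\cC$ is the cone of singular $2\times2$ matrices, and
$$
\langle X,Y\rangle=\det(X+Y)-\det X-\det Y.
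$$
For $X,Y\in\cC$, we have $X+Y\in\cC$ exactly when $\langle X,Y\rangle=0$, and then the whole span of $X$ and $Y$ lies in $\cC$. We freely use changes of bases $X\mapsto SXT$, which preserve $\cC$ and multiply $\langle\cdot,\cdot\rangle$ by a non-zero constant.

\begin{theorem}\label{cone}
For every gauge $\beta\not\equiv0$ on $\cC$ there is a linear form $\xi\ne0$ with $\xi\le\beta$ on $\cC$.
\end{theorem}

\begin{proof}
Suppose that there is none. Let $K=\{X\in\cC\setminus\{0\}:\beta(X)=0\}$. By Lemma \ref{sandwich},
\begin{equation}\label{nolines}
K\cap(-K)=\emptyset.
\end{equation}
For $X,Y\in\cC$ write $X\to Y$ if $Y-X\in K$. In that case $\beta(Y)\le\beta(X)$, and also $-Y\to-X$ and $tX\to tY$ for $t>0$.

\smallskip
\emph{Step 1. A shortest relation.} Let $K_1$ be the compact set of unit vectors in $K$. If the origin were not in its convex hull, some linear form $\xi\ne0$ would be negative on $K_1$. Then $\beta$ would have a positive minimum on $\{X\in\cC:|X|=1,\ \xi(X)\ge0\}$, and $\varepsilon\xi\le\beta$ for small $\varepsilon>0$. Hence, by Carath\'eodory's theorem, there is a relation
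$$
A_1+\dots+A_r=0,\qquad A_i=a_i\otimes b_i\in K,\quad 2\le r\le5.
$$
Take $r$ minimal. By \eqref{nolines}, $r\ge3$. For $i\ne j$ the numbers
$$
s_{ij}=\langle A_i,A_j\rangle=\det(A_i+A_j)=(a_i\wedge a_j)(b_i\wedge b_j)
$$
do not vanish, since otherwise $A_i+A_j\in K$ would shorten the relation. This excludes $r=3$.

In the bases $(a_1,a_3)$ and $(b_2,b_4)$ we can write
\begin{equation}\label{normal}
\begin{gathered}
A_1=\begin{pmatrix}p_{11}&p_{12}\\0&0\end{pmatrix},\qquad
A_3=\begin{pmatrix}0&0\\p_{21}&p_{22}\end{pmatrix},\\
A_2=-\begin{pmatrix}q_{11}&0\\q_{21}&0\end{pmatrix},\qquad
A_4=-\begin{pmatrix}0&q_{12}\\0&q_{22}\end{pmatrix}.
\end{gathered}
\end{equation}
After replacing $(a_3,b_3)$ by $(-a_3,-b_3)$ if necessary, we have, up to a common positive factor,
\begin{equation}\label{esses}
\begin{gathered}
s_{12}=p_{12}q_{21},\quad s_{34}=p_{21}q_{12},\quad s_{14}=-p_{11}q_{22},\quad s_{23}=-p_{22}q_{11},\\
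s_{13}=\det(p_{ij}),\quad s_{24}=\det(q_{ij}).
\end{gathered}
\end{equation}
Adding $A_1$, $A_4$, $A_3$, $A_2$, respectively, gives the four moves
\begin{equation}\label{moves}
\begin{gathered}
-p_{11}E_{11}\to p_{12}E_{12},\qquad q_{12}E_{12}\to-q_{22}E_{22},\\
-p_{22}E_{22}\to p_{21}E_{21},\qquad q_{21}E_{21}\to-q_{11}E_{11}.
\end{gathered}
\end{equation}

\smallskip
\emph{Step 2. The case $r=4$.} Two of $s_{12},s_{13},s_{14}$ have the same sign, so we can number the $A_i$ so that $s_{12}s_{14}>0$. The relation says that $q_{ij}=p_{ij}$, and \eqref{esses} gives $p_{11}p_{12}p_{21}p_{22}<0$. Put
$$
V_1=-p_{11}E_{11},\quad V_2=p_{12}E_{12},\quad V_3=-p_{22}E_{22},\quad V_4=p_{21}E_{21},
$$
with indices modulo 4. This basis has three properties:
\begin{enumerate}
\item $V_i\to V_{i+1}$, and the plane $\Pi_i$ spanned by $V_i,V_{i+1}$ lies in $\cC$;
\item if $X=\sum x_iV_i\in\cC$ and no $x_i$ vanishes, then $x_1x_2x_3x_4<0$;
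\item an element of $\cC$ stays in $\cC$ when two consecutive coordinates (a row or a column) are multiplied by the same number.
\end{enumerate}
These properties are invariant under cyclic shifts, and they also hold for the basis $(-V_4,-V_3,-V_2,-V_1)$.

By (1), all $\beta(V_i)$ have the same value $c$. Put $\xi(\sum x_iV_i)=c\sum x_i$. The function $t\mapsto\beta(V_i+t(V_{i+1}-V_i))$ is convex and non-increasing, and it equals $c$ at $0$ and $1$. So it equals $c$ for $t\ge0$ and is never below $c$. As $\beta\ge0$, it follows that
\begin{equation}\label{planes}
\beta\ge\xi\hbox{ on }\Pi_i,\quad\hbox{with equality at }xV_i+yV_{i+1}\hbox{ if }y\ge0,\ x+y>0.
\end{equation}

We claim that $\xi(X)\le\beta(X)$ for all $X\in\cC$. By density we may assume that no $x_i$ vanishes. By (2), either three coordinates are negative or exactly one is.

If three are negative, we may assume $x_1,x_2<0$. Put $Y=-x_1V_1-x_2V_2$. Then $\beta(Y)=\xi(Y)$ and $X+Y\in\Pi_3$, so
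$$
\xi(X)+\xi(Y)\le\beta(X+Y)\le\beta(X)+\xi(Y).
$$

If one is negative, we may assume that it is $x_4$. For small $\varepsilon>0$ put
$$
Y=(-\varepsilon x_1V_1+x_2V_2)+(x_3V_3-\varepsilon x_4V_4).
$$
By (3), $Y\in\cC$. Equality holds in \eqref{planes} for both brackets, so $\beta(Y)\le\xi(Y)$. Since $Y+\varepsilon X\in\Pi_2$,
$$
\xi(Y)+\varepsilon\xi(X)\le\beta(Y+\varepsilon X)\le\xi(Y)+\varepsilon\beta(X).
$$

The claim is proved, and our standing assumption forces $c=0$. Thus $V_1\in K$. The same argument for the opposite basis gives $-V_1\in K$, contrary to \eqref{nolines}.

\smallskip
\emph{Step 3. If $r=5$, there are no loops.} Any four of the $A_i$ are now linearly independent, since a suitable multiple of a relation among them could be subtracted from $\sum A_i=0$ to shorten it. By a \emph{loop} we mean a chain
$$
X_0\to X_1\to X_2\to X_3\to\rho X_0,\qquad X_0\ne0,\quad\rho>0,
$$
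whose increments are positive multiples of four different $A_i$.

Suppose that a loop exists. By independence, $\rho\ne1$. We have
$$
\rho\beta(X_0)\le\beta(X_0),\qquad\beta(-X_0)\le\rho\beta(-X_0),
$$
so one of $\pm X_0$, call it $X$, lies in $K$. The first and the last move show that $\langle X,A_i\rangle=\langle X,A_j\rangle=0$ for some $i\ne j$. The path formed by the segments $[A_i,X]$ and $[X,A_j]$ avoids the origin by \eqref{nolines}, and so it lies in $K$.

We now argue as in Fenchel's refinement of Carath\'eodory's theorem. As $Y$ runs along the path, $-Y$ starts in the interior of the convex cone generated by the basis $\{A_l\}_{l\ne i}$, and ends at $-A_j$, outside that cone. At some point $-Y$ is a non-negative combination of at most three of the $A_l$. This contradicts the minimality of $r$.

\smallskip
\emph{Step 4. If $r=5$, there is a loop.} Join $i$ and $j$ by an edge when $s_{ij}>0$. By a theorem of Seinsche \cite{Sei}, a finite graph with at least two vertices has an induced path on four vertices, or is disconnected, or has disconnected complement.

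Suppose first that there is an induced path. Number it $2,1,3,4$, so that
$$
s_{12},s_{13},s_{34}>0,\qquad s_{14},s_{23},s_{24}<0.
$$
In \eqref{normal}, Cramer's rule gives
$$
p_{11}q_{11}=-\frac{(b_1\wedge b_4)(a_2\wedge a_3)}{(b_2\wedge b_4)(a_1\wedge a_3)}.
$$
Transposition exchanges the $a_i$ with the $b_i$ and preserves the $s_{ij}$. The product of the two resulting values of $p_{11}q_{11}$ is $s_{14}s_{23}/(s_{13}s_{24})<0$. Transposing the whole problem if necessary, we may assume $p_{11}q_{11}>0$.

By \eqref{esses}, the numbers $p_{22}q_{22}$, $p_{11}p_{22}$ and $q_{11}q_{22}$ are then positive too. Also by \eqref{esses}, the numbers $p_{12}q_{12}$, $p_{21}q_{21}$, $p_{12}p_{21}$ and $q_{12}q_{21}$ have a common sign. It is positive, because $\det(q_{ij})<0$. Thus $p_{ij}q_{ij}>0$ for all $i,j$, and each move in \eqref{moves} ends at a positive multiple of the starting point of the next one. After rescaling, the four moves form a loop.

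In the remaining cases the indices split into two non-empty groups so that all $s_{ij}$ between the groups have the same sign. As $\sum_{j\ne i}s_{ij}=0$, no group is a singleton. Let the groups be $\{1,2\}$ and $\{3,4,5\}$, and choose new bases in which $A_1=-E_{11}$ and $A_2=-E_{22}$. For $l\ge3$, up to a common factor, $s_{1l}$ and $s_{2l}$ are the diagonal entries of $A_l$. These six entries have one sign, which is positive because $A_3+A_4+A_5=\id$.

Since $A_l$ is singular, its two off-diagonal entries have a positive product. The sum of the three matrices is diagonal. So one of them, $B$, has positive off-diagonal entries, and another one, $D$, has negative ones. For suitable $\lambda,\rho>0$,
\begin{multline*}
-\begin{pmatrix}B_{11}&B_{12}\\0&0\end{pmatrix}\to
\begin{pmatrix}0&0\\B_{21}&B_{22}\end{pmatrix}\to
-\lambda\begin{pmatrix}0&0\\D_{21}&D_{22}\end{pmatrix}\\
\to\lambda\begin{pmatrix}D_{11}&D_{12}\\0&0\end{pmatrix}\to
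-\rho\begin{pmatrix}B_{11}&B_{12}\\0&0\end{pmatrix}
\end{multline*}
is a loop: take $\lambda=-B_{21}/D_{21}$ and $\rho=-\lambda D_{12}/B_{12}$, and the increments are positive multiples of $B$, $A_2$, $D$ and $A_1$.

Steps 3 and 4 contradict each other, and the theorem follows.
\end{proof}

It remains to carry the linear minorant off the cone, without any bound on the growth of $f$.

\begin{proof}[Proof of Proposition \ref{key} for class {\rm(I)}]
Suppose that $f$ is not constant on $\cC$. Lemma \ref{gauge} and Theorem \ref{cone} give a linear form $\xi\ne0$ with $\xi\le1+f$ on $\cC$. We show that $\xi\le C(1+f)$ everywhere, which contradicts (c).

Let $d=\det F\ne0$, and write $F=O\diag(\lambda,\mu)O'$ with rotations $O,O'$ and $\lambda\ge|\mu|$. If $\lambda\le1$ or $|\mu|\ge1$, then $\lambda\le1+|d|\le1+f(F)$, which suffices. Otherwise let $\sigma$ be the sign of $d$, and put
$$
X=O\begin{pmatrix}0&1\\ \sigma&\mu-\sigma/\lambda\end{pmatrix}O',\qquad Y=\frac{F+|d|X}{1+|d|}.
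$$
The difference $F-X$ has rank one and $\det X=-\sigma$, so $\det Y=0$. From $\xi(Y)\le1+f(Y)$ and rank-one convexity,
$$
\xi(F)\le1+f(F)+|d|\,\big(1+f(X)-\xi(X)\big).
$$
The matrices $X$ range over a bounded set, $f$ is continuous, and $|d|\le f(F)$. The required bound follows.
\end{proof}

\section{Dimensions three and four}\label{four}
Evenness in the rows lets us look at $k$ rows at a time. The bound $N\le4$ enters only through the following fact.

\begin{proposition}\label{grass}
Let $1\le k<N\le4$. Every even gauge $\beta\not\equiv0$ on the simple $k$-vectors of $\R^N$ lies above a non-zero linear form.
\end{proposition}

\begin{proof}
If $k=1$ or $k=N-1$, all $k$-vectors are simple and $\beta$ is a seminorm, so the Hahn--Banach theorem applies. Let $k=2$ and $N=4$. If $\beta$ vanishes only at the origin, then $\beta\ge\varepsilon|\cdot|$ by compactness. Otherwise $\beta(A)=\beta(-A)=0$ for some $A\ne0$, and Lemma \ref{sandwich} applies.
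\end{proof}

\begin{proof}[Proof of Proposition \ref{key} for class {\rm(II)}]
By transposition we may assume that $f$ is even in each row. Then $f(0)=\min f$. Let $1\le k<N$, and suppose that $f=f(0)$ on matrices of rank less than $k$.

Fix $I$ with $|I|=k$. For $G\in\M^{k\times N}$, let $f_I(G)$ be the value of $f$ at the matrix that has the rows of $G$ in the positions $I$ and zeros elsewhere. Lemma \ref{mono}, applied to $T\mapsto f_I(TG)$, shows that $f_I(TG)=f_I(G)$ when $\det T=1$. Hence
$$
f_I(G)=g(G^{(1)}\wedge\dots\wedge G^{(k)})
$$
for an even function $g\ge0$ that is convex in each factor. If $g$ were not constant, Lemma \ref{gauge} and Proposition \ref{grass} would give a linear form $\xi\ne0$ such that
$$
\xi\Big(\bigwedge_{i\in I}F^{(i)}\Big)\le1+g\Big(\bigwedge_{i\in I}F^{(i)}\Big)\le1+f(F),\qquad F\in\M.
$$
The left side is a non-zero element of $\cL$, so this contradicts (c). Thus $f=f(0)$ on all $k\times k$ blocks, and Lemma \ref{blocks} completes the inductive step.
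\end{proof}

Theorem \ref{main} is now fully proved.

\section{Some examples}\label{examples}
We begin with small coincidence sets.

\begin{proof}[Proof of Corollary \ref{discrete}]
Let $\psi=|\det|$ on $Z$ and $\psi=+\infty$ elsewhere. This integrand is in class (III). The elements of $Z$ with $k=N$ give (b). Those with $k<N$ satisfy $|\det F|\le1/t_n$, and each minor of order $k$ takes the value $t_n^k$ at one of them. This gives (a), and (c) for the individual minors. Hence $|\det|\le Q\phi\le R\phi\le R\psi=|\det|$.
\end{proof}

\begin{corollary}\label{rays}
Let $Z\subset\M^{2\times2}$ be a finite union of rays from the origin. The following are equivalent:
\begin{enumerate}
\item $Q\phi=|\det|$ for every real-valued integrand $\phi\ge|\det|$ with equality on $Z$;
\item $\det$ takes both signs on $Z$, and the convex hull of $Z\cap\Sing$ is $\M^{2\times2}$.
\end{enumerate}
The least number of rays in such a set is seven.
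\end{corollary}

\begin{proof}
Condition (2) implies (a)--(c), and so it implies (1). If $\pm\det\le0$ on $Z$, the polyconvex function $\max\{|\det|,\pm2\det\}$ violates (1). If a linear form $\xi\ne0$ is non-positive on $Z\cap\Sing$, then $\max\{|\det|,\xi-C\}$ violates (1) for large $C$. Finally, (2) needs at least five singular rays and two others. The rays through the four $E_{ij}$, $-\sum E_{ij}$, $\id$ and $\diag(1,-1)$ suffice.
\end{proof}

Contact is not needed at all. By Hadamard's inequality,
$$
\phi(F)=|F^{(1)}|\cdots|F^{(N)}|+e^{-|F|^2}
$$
lies strictly above $|\det F|$. It is in class (III). Multiples of orthogonal matrices give (b), and the blocks of order less than $N$ give (a) and (c). Therefore $Q\phi=|\det|$.

The criterion also detects thresholds. Let $\lambda_1\ge\lambda_2\ge\lambda_3$ be the singular values of $F\in\M^{3\times3}$, and let $0<a<3$. Then
$$
Q(\lambda_1^a\lambda_2^{3-a})=|\det|\iff 1\le a<\tfrac32.
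$$
Indeed, (a) holds exactly when $a\ge1$, and multiples of orthogonal matrices then give (b). If $a<3/2$, permuting the rows and columns of $\diag(t,t^{-a/(3-a)},0)$, $t\to\infty$, gives (c). If $a\ge3/2$, the integrand is at least $(\lambda_1\lambda_2)^{3/2}$, and (c) fails for the minors of order two.

We turn to the examples that delimit Theorem \ref{main}.

\begin{proof}[Proof of Theorem \ref{sharp}]
\emph{Dimensions three and four.} On $\M^{3\times3}$ consider the form of Choi and Lam \cite{CL},
$$
q(G)=2(G_{11}^2+G_{22}^2+G_{33}^2)-(\tr G)^2+G_{12}^2+G_{23}^2+G_{31}^2.
$$
With cyclic indices, $q(a\otimes b)=\sum(2a_i^2+a_{i-1}^2)b_i^2-(a\cdot b)^2\ge0$. To see this, assume by density that no $a_i$ vanishes, and put $x_i=a_{i-1}^2/a_i^2$. By Cauchy--Schwarz it suffices that $\sum(2+x_i)^{-1}\le1$. As $x_1x_2x_3=1$, this is the arithmetic--geometric mean inequality $x_1x_2+x_2x_3+x_3x_1\ge3$.

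Let $G$ be the upper left $3\times3$ submatrix of $F$, and put
$$
\phi(F)=|\det F|+\max\{q(G),0\}.
$$
This function is quasiconvex, it satisfies (a), and $\phi(E_{11})=1$. The cone $W=\{G:q(G)<0,\ \det G=0\}$ contains the matrices
$$
G_s=\begin{pmatrix}1&1&1-1/s\\ s&1&0\\0&1&1\end{pmatrix},\qquad q(G_s)=-2,\quad\tr\cof G_s=3-s.
$$
So the open cone $\{F:q(G)<0\}$ contains singular matrices. It therefore contains matrices with determinants of both signs, and (b) holds.

We claim that if $A:G+B:\cof G$ is bounded above on $W$, then $A=B=0$. By scaling, $B:\cof G\le0$ on $W$. The set $W$ is invariant under conjugation by signed cyclic permutation matrices, and the average of $B:\cof G$ over an orbit is $\frac13\tr B\,\tr\cof G$. Using $G_2$ and $G_4$ we find $\tr B=0$. All these averages then vanish, so $B:\cof G=0$ on $W$. Since $W=-W$, also $A:G=0$ on $W$. A polynomial that vanishes on $W$ vanishes at $SG_2T$ for $S,T$ near $\id$, hence for all $S,T$. As $G_2$ has rank two, it vanishes on all singular matrices. The claim follows from \eqref{bounded}, and it gives (c) for $N=3$.

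For $N=4$, write $F=\left(\begin{smallmatrix}G&x\\y^T&t\end{smallmatrix}\right)$, and let $L\in\cL$ satisfy $L\le C(1+\phi)$. Split $L=L_0+L_1+L_2+L_3$ according to whether a minor involves neither the last row nor the last column, only the last column, only the last row, or both. If $y=0$, $t=0$ and $q(G)<0$, then $L_0(G)+L_1(G,x)\le C$. As $L_1$ is linear in $x$, it vanishes on an open set, so $L_1=0$. Similarly $L_2=0$. By the claim, $L_0$ is a multiple of $\det G$, and testing on multiples of $G=\pm\id$ gives $L_0=0$. Finally, for $x=y=0$ we have $L_3=tL'(G)$, where $L'$ combines the minors of $G$ of orders $0,1,2$ with the coefficients of $L_3$. Since $\phi(F)=0$ when in addition $G\in W$, we get $L'=0$ on $W$. The claim gives $L'=0$. Thus $L=0$, and (c) holds.

\smallskip
\emph{Dimensions five and higher.} Some quadratic form on $\Lambda^2\R^5$ is non-negative on simple $2$-vectors without agreeing there with any sum of squares of linear forms (\cite{Zol}; see also \cite[Section 1]{BKM}). The non-negative restrictions of quadratic forms to simple $2$-vectors make up a closed, pointed, finite-dimensional convex cone, so each one is a finite sum of extremal elements. Hence some extremal element $q$ is not a square. By extremality, a linear form $\xi$ with $\xi^2\le Cq$ on simple $2$-vectors is zero. Composing with the coordinate projection $\Lambda^2\R^N\to\Lambda^2\R^5$, we get a form on $\Lambda^2\R^N$ with the same properties, still called $q$. Put
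$$
\phi(F)=|\det F|+q(F^{(1)}\wedge F^{(2)}).
$$
This function is even in each row and differs from $|\det|$. It satisfies (a), and the matrices $\diag(1,\dots,1,t)$ give (b).

Quasiconvexity follows from the usual Fourier argument (compare \cite{BDS}). If $u(x)-Fx$ is smooth and periodic, then $\omega=du_1\wedge du_2$ is closed and periodic, with mean $F^{(1)}\wedge F^{(2)}$. For a frequency $\kappa\ne0$ we have $\kappa\wedge\hat\omega(\kappa)=0$, so the real and imaginary parts of $\hat\omega(\kappa)$ are simple. By Parseval's identity, the mean of $q(\omega)$ is at least $q(F^{(1)}\wedge F^{(2)})$.

To check (c), suppose that $0\ne L\le C(1+\phi)$. Write $L=\sum L_I$, where $L_I$ collects the minors with row set $I$, and take $I$ minimal with $L_I\ne0$. On matrices whose other rows vanish, $L=L_I$ and $\det F=0$. If $I\ne\{1,2\}$, some row in $I$ can be rescaled without changing $\phi$, which forces $L_I=0$. If $I=\{1,2\}$, then $L_I=\xi(F^{(1)}\wedge F^{(2)})$, with $t\xi\le C(1+t^2q)$ on simple $2$-vectors for all real $t$. Hence $\xi^2\le4C^2q$, and again $L_I=0$. This contradiction proves (c).
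\end{proof}

\section{Some extensions}\label{extensions}
The absolute value can be replaced by any convex function that is not affine.

\begin{theorem}
Let $g:\R\to\R$ be convex and not affine, and let $\phi$ be a real-valued integrand in one of the classes {\rm(I)--(III)}. Then $Q\phi=g(\det)$ if and only if
\begin{enumerate}
\item $g$ is the convex envelope of $h(t)=\inf\{\phi(F):\det F=t\}$, and
\item there are no $L\in\cL\setminus\{0\}$ and $C>0$ with $L\le\phi+C(1+|\det|)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Either side of the equivalence implies that $\phi\ge g(\det)$ and, in classes (II) and (III), that $g$ is even. Neither side changes if we multiply $\phi$ and $g(\det)$ by a positive number and add to both an affine function of the determinant. In this way we arrange that $g(t)\ge|t|$. If $g$ is even, only a constant needs to be added, so the class is preserved. Now (2) is equivalent to (c).

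If $Q\phi=g(\det)$, then $g\le h$ and every affine minorant of $h$ lies below $g$, which is (1). Condition (c) follows from \eqref{bounded} as in Proposition \ref{poly}. Conversely, Proposition \ref{key} and Lemma \ref{mono} give $R\phi=\tilde g(\det)$ with $\tilde g$ convex and $\tilde g\le h$. By (1), $\tilde g\le g$, and so $g(\det)\le Q\phi\le R\phi\le g(\det)$.
\end{proof}

For $F\in\M^{m\times N}$ with $2\le m\le N$, put $\omega(F)=F^{(1)}\wedge\dots\wedge F^{(m)}$. The Jacobian is now $|\omega(F)|=\sqrt{\det FF^T}$.

\begin{theorem}\label{area}
Let $\phi:\M^{m\times N}\to\R$ be Borel, and even in each row and each column. Then $Q\phi=|\omega|$ if and only if {\rm(a)} holds with $|\omega|$ in place of $|\det|$, {\rm(c)} holds for each minor of order less than $m$, and
$$
\liminf_{\eta\cdot\omega(F)\to+\infty}\frac{\phi(F)}{\eta\cdot\omega(F)}=1\quad\hbox{for every simple unit $m$-vector }\eta.
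$$
\end{theorem}

\begin{proof}
Necessity is proved as in Proposition \ref{poly}, with $\eta\cdot\omega$ in place of $\pm\det$. For sufficiency let $f=R\phi$, which is continuous and satisfies $|\omega|\le Q\phi\le f$. The proof of Proposition \ref{key} for class (III) applies to ranks $k<m$ without change. It shows that $f=0$ on matrices of rank less than $m$.

Let $B$ have rank $m$, put $\eta=\omega(B)/|\omega(B)|$, and let $F_n$ realize the lower limit. As $\eta\cdot\omega\le|\omega|\le\phi$, we have $\omega(F_n)/|\omega(F_n)|\to\eta$ and $\phi(F_n)/|\omega(F_n)|\to1$. Project the rows of $B$ onto the row space of $F_n$. This gives $B_n=T_nF_n\to B$, with $\det T_n=|\omega(B_n)|/|\omega(F_n)|\in(0,1)$ for large $n$. Lemma \ref{mono}, applied to $T\mapsto f(TF_n)$, yields $f(B_n)\le\phi(F_n)\det T_n$. In the limit, $f(B)\le|\omega(B)|$.
\end{proof}

In particular,
$$
Q\big(|F^{(1)}|\cdots|F^{(m)}|\big)=\sqrt{\det FF^T}\qquad\hbox{for all }2\le m\le N.
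$$
The cases $2\times2$, $2\times3$ and $3\times3$ are in \cite{Ped}, where the square case is also announced. The formula shows that the smaller function in \cite[Theorem 6.1]{Ped} is not the envelope for gradients of maps $\R^{2n}\to\R^2$ when $n\ge2$.

\section{Appendix. An auxiliary result}
Let $V$ be either $\M^{2\times2}$ with the bilinear form of Section \ref{planar}, or $\Lambda^2\R^4$ with $\langle X,Y\rangle=X\wedge Y\in\Lambda^4\R^4\cong\R$. The signature is $(2,2)$ or $(3,3)$. The null cone $\cC$ consists of the singular matrices or of the simple $2$-vectors, respectively.

\begin{lemma}\label{sandwich}
Let $\beta\not\equiv0$ be a gauge on $\cC$ such that $\beta(A)=\beta(-A)=0$ for some $A\in\cC\setminus\{0\}$. Then $\beta$ lies above a non-zero linear form.
\end{lemma}

\begin{proof}
Choose $A'\in\cC$ with $\langle A,A'\rangle=1$. The space $H=\{A,A'\}^\perp$ has signature $(1,1)$ or $(2,2)$, so it is spanned by null vectors. The map
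$$
\Gamma(w)=A'+w-\tfrac12\langle w,w\rangle A,\qquad w\in H,
$$
parametrizes $\{X\in\cC:\langle X,A\rangle=1\}$. The positive multiples of the vectors $\pm\Gamma(w)$ are dense in $\cC$, because $\langle X,A\rangle$ is a non-zero polynomial in the factors of $X$. Put $h_\pm(w)=\beta(\pm\Gamma(w))$.

If $E\in H$ is null, then
$$
\Gamma(w+tE)=\Gamma(w)+t\,(E-\langle w,E\rangle A),
$$
and $\beta(E+sA)=\beta(E)$ for all $s$. Thus $h_\pm$ are convex along null directions. Subadditivity gives, for $t\ge0$,
\begin{gather}
h_\pm(w\pm tE)\le h_\pm(w)+t\beta(E),\label{upper}\\
h_+(w+tE)+h_-(w-tE)\ge2t\beta(E).\label{lower}
\end{gather}

If $\beta$ vanishes on all null vectors of $H$, then $h_+$ and $h_-$ are constant by \eqref{upper}. One of them is positive, and the corresponding form $\pm h_\pm\langle\cdot,A\rangle$ lies below $\beta$.

Otherwise fix a null vector $E\in H$ with $\beta(E)=1$, and put
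$$
c_\pm(w)=\lim_{t\to+\infty}\big(h_\pm(w\pm tE)-t\big).
$$
By \eqref{upper}, these limits are monotone and $c_\pm\le h_\pm$. By \eqref{lower}, they are finite and $c_++c_-\ge0$. They are convex along null directions, and
$$
c_\pm(w+sE)=c_\pm(w)\pm s.
$$
Every $D\in H$ with $\langle D,E\rangle\ne0$ is the sum of a null vector and a multiple of $E$. Hence $c_\pm$ are convex along all these directions. Such directions contain a basis, so $c_\pm$ are continuous. They are also dense, so $c_\pm$ are convex on $H$.

By the separation theorem there is an affine function $\ell$ with $-c_-\le\ell\le c_+$. It is not constant, since $\ell(sE)\le c_+(0)+s$ for all $s$. Define a linear form $\xi\ne0$ by $\xi(A)=0$ and $\xi(A'+w)=\ell(w)$. Then
$$
\xi(\pm\Gamma(w))=\pm\ell(w)\le c_\pm(w)\le\beta(\pm\Gamma(w)),
$$
and $\xi\le\beta$ on $\cC$ by homogeneity and density.
\end{proof}

\section{Appendix. Standard facts}\label{facts}
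We list our conventions and the classical results used above. Proofs can be found in \cite{Dac} and \cite{Rin}.
\begin{itemize}
\item A function is quasiaffine if it is a constant plus a linear combination of minors, and polyconvex if it is a convex function of the minors. For real-valued $\phi$ bounded below, $P\phi$ is the polyconvex envelope.
\item As in \cite{Ped}, $Q\phi(F)$ is the infimum of $\int\phi\,d\nu$ over the compactly supported homogeneous gradient Young measures $\nu$ with barycentre $F$. If $\phi$ is continuous and bounded below, this is its largest quasiconvex minorant.
\item If $\phi$ has a quasiaffine minorant, the same infimum over laminates of finite order is $R\phi$, the largest rank-one convex function below $\phi$. The value $+\infty$ is allowed. This envelope inherits from $\phi$ the evenness in any row or column.
\item One has $P\phi\le Q\phi\le R\phi\le\phi$. The proof of Theorem \ref{main} uses nothing else about $Q\phi$, so the theorem holds for any definition of the quasiconvexification that satisfies these inequalities.
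\item Real-valued separately convex functions, and in particular real-valued rank-one convex functions, are continuous.
\item A quadratic form is quasiconvex if and only if it is non-negative on rank-one matrices. Sums and maxima of quasiconvex functions are quasiconvex. For continuous functions, quasiconvexity can be tested with smooth periodic perturbations.
\end{itemize}

\end{document}
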